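# How Sparse Is a Typical c-Optimal Design? A Sharp Threshold in Trigonometric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

By Elfving's theorem, a linear model with $k$ parameters has a $c$-optimal design on at most $k$ points. We ask how many points are typically needed. We treat trigonometric regression of degree $d\to\infty$ on $[-\tau,\tau]$, with $k=2d+1$ and with $c$ standard Gaussian in the orthonormal Fourier basis. Fix $\varepsilon>0$. If $\pi-\tau\le(2-\varepsilon)(\log d)/d$, the support size divided by $k$ converges in probability to an absolute constant $\kappa$ with $1/2<\kappa<1$. If $\pi-\tau\ge(2+\varepsilon)(\log d)/d$ and $\tau$ stays away from zero, the optimal design is supported on all $k$ Chebyshev points of the arc, except with probability asymptotic to $\sin(\tau/2)/(\pi\sqrt{d\cos(\tau/2)})$. We identify $\kappa$ as the intensity of a stationary point process, but do not evaluate it.

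**Keywords:** Elfving theorem, Optimal designs, Singular designs, Trigonometric regression, Chebyshev points, Local weak convergence.

## 1 Introduction

Elfving (1952) reduced the design of an experiment for one linear combination $c'\theta$ of $k$ parameters to a problem in convex geometry. One consequence is that $k$ support points always suffice (Pukelsheim 2006, Section 8.3). Qi (2009) recast the problem as a semidefinite program (SDP) and examined the sparsity of its solutions in trigonometric regression. On the half circle with $k=7$, he reported seven support points for thirteen of fifteen vectors $c$ and fewer for the other two. He also noted the lack of a theory for this sparsity.

This paper asks which of the two outcomes is the rule. The answer turns out to depend on a very short piece of the design region.

Consider the model $E(\text{response})=\theta'x(t)$, with uncorrelated errors of equal variance and
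$$x(t)=(1,\sqrt2\sin t,\sqrt2\cos t,\dots,\sqrt2\sin dt,\sqrt2\cos dt)',\qquad t\in I:=[-\tau,\tau].$$
Here $k=2d+1$ and $0<\tau\le\pi$. The part of the circle outside $I$ is called the *gap*, and its half-length is $\delta:=\pi-\tau$. We use Elfving's theorem in the following form (see Pukelsheim 2006, Chapter 2).

**Theorem 1.1** *For $c\ne0$,*
$$\rho(c):=\min\Big\{|\mu|(I):\int_I x\,d\mu=c\Big\}=\max\big\{c'h:\ |h'x(t)|\le1\text{ on }I\big\},\tag{1}$$
*where $\mu$ ranges over signed measures. The $c$-optimal designs are the measures $|\mu|/\rho(c)$ with $\mu$ a minimizer. Feasible $\mu$ and $h$ are both optimal iff $\mu=p|\mu|$, where $p:=h'x$.*

The SDP of Qi (2009, Sections 3 and 4) is
$$\min_{\nu\ge0}\ \nu(I)\qquad\text{s.t.}\qquad\int_Ixx'\,d\nu\succeq cc',\tag{2}$$
and its solutions are $\nu=\rho(c)|\mu|$. Let $s$ be the smallest support size of a $c$-optimal design. Such a design is singular iff $s<k$. Its slack matrix in (2) has rank $s-1$, so $k-s$ also measures the failure of strict complementarity with the rank-1 dual solution $hh'$.

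Throughout, $c\sim N(0,I_k)$. Equivalently, the direction of $c$ is uniform. On a finite design region such a vector needs $k$ points almost surely, because the other vectors lie in finitely many hyperplanes. On an interval the support points can move, and the answer is different.

**Theorem 1.2** *There is an absolute constant $\kappa\in(\frac12,1)$ such that the following holds as $d\to\infty$, for any sequence $\tau=\tau_d$.*

*(i) If $\limsup d\delta/\log d<2$, then $s/k\to\kappa$ in probability.*

*(ii) If $\liminf d\delta/\log d>2$ and $\liminf\tau>0$, then*
$$P(s<k)\sim\frac{\sin(\tau/2)}{\pi\sqrt{d\cos(\tau/2)}}\longrightarrow0 .$$
*When $s=k$, the support consists of the Chebyshev points (3) below.*

Part (i) includes the full circle, and part (ii) includes every fixed proper arc. Thus a typical design on the circle is singular, with corank proportional to $k$. Removing an arc of length $(4+\varepsilon)(\log d)/d$ makes it nonsingular.

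Qi omits the factors $\sqrt2$. A standard Gaussian vector in his basis corresponds to halving the variance of our $c_1$, which multiplies probabilities by at most $\sqrt2$. So part (i), and the convergence to zero in part (ii), hold in his basis as well.

The earlier results known to us are deterministic. The sign criterion for designs on Chebyshev points goes back to Kiefer and Wolfowitz (1965); see also Studden (1968). Dette and Melas (2003) studied individual Fourier coefficients on arcs. On the full circle, (1) is Beurling's minimal extrapolation problem (Benedetto and Li 2020). For that case Debarre, Denoyelle and Fageot (2022) characterized uniqueness and proved that a minimizer with both signs has at most $2d$ atoms. If optimality is dropped, the least number of atoms representing $c$ is the real rank of a binary form of degree $2d$. Blekherman (2015) showed that each rank from $d+1$ to $2d$ occurs on an open set. None of these results says how likely a given support size is.

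Two general methods are borrowed. The passage to a stationary problem follows the objective method of Aldous and Steele (2004). The proof that $\kappa>1/2$ is a local modification argument in the manner of Kesten (1963).

Section 2 collects standard facts, and Section 3 proves part (ii). Section 4 bounds the volume of sets of vectors $c$ in terms of their optimal designs. Section 5 solves the limiting problem on the real line and proves the convergence in part (i), with $\kappa<1$. Section 6 shows that $\kappa>1/2$, and Section 7 concludes.

## 2 Preliminaries

Let $V$ be the space of real trigonometric polynomials of degree at most $d$. For $f=h'x\in V$ write $c(f):=c'h$. Call $p\in V$ *feasible* if $|p|\le1$ on $I$. Its *contact points* are the points of $I$ where $|p|=1$. A dot denotes a derivative, and $C$ denotes constants independent of $d$.

We use the confluent Vandermonde formula. Take distinct points $t_i$ of the circle with multiplicities $m_i\in\{1,2\}$ summing to $k$. The matrix with columns $x(t_i)$, and also $\dot x(t_i)$ when $m_i=2$, has absolute determinant
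$$C_d\prod_{i<j}|\sin((t_i-t_j)/2)|^{m_im_j},\qquad C_d>0.$$
In particular, any $k$ or fewer such columns are linearly independent.

Call $c$ *mixed* if some minimizer in (1) takes both signs.

**Lemma 2.1** *If $c$ is mixed, the minimizer is unique and has at most $k$ atoms. Otherwise $s\le k-1$. The probability that $c$ is mixed tends to one.*

**Proof.** If $c$ is mixed, an optimal $p$ is not constant. The polynomial $1-p^2$ has at most $4d$ zeros, and interior contact points are at least double zeros. Hence there are at most $k$ contact points, and linear independence gives uniqueness.

Otherwise one of $\pm c/\rho(c)$ lies in the convex hull of $x(I)$, a connected subset of an affine space of dimension $k-1$. By Fenchel's refinement of Carathéodory's theorem it is a convex combination of $k-1$ points. In this case also $|c_l|\le\sqrt2|c_1|$ for every $l$, an event whose probability tends to zero. $\square$

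For $\tau<\pi$ the *Chebyshev points* $t_0,\dots,t_{2d}\in I$ are defined by
$$\sin(t_j/2)=\sin(\tau/2)\cos(j\pi/2d).\tag{3}$$
Let $T_n,U_n$ be the Chebyshev polynomials, and put
$$y(t):=\frac{\sin(t/2)}{\sin(\tau/2)},\qquad Q:=T_{2d}(y),\qquad\omega:=(y^2-1)U_{2d-1}(y).$$
Then $Q$ is feasible and $Q(t_j)=(-1)^j$. The Lagrange basis of $V$ at these points is
$$\ell_j(t)=\frac{\omega(t)}{2\dot\omega(t_j)\sin((t-t_j)/2)},$$
and the numbers $\dot\omega(t_j)$ alternate in sign. The next lemma is classical in substance.

**Lemma 2.2** *Let $\tau<\pi$. Every feasible $p$ satisfies $|p|\le Q$ in the gap. Moreover, $s=k$ iff the numbers $c(\ell_j)$ are nonzero and alternate in sign. The support is then (3).*

**Proof.** For $\tau<t<2\pi-\tau$ the values $\ell_j(t)$ alternate, so $|p(t)|\le\sum|\ell_j(t)|=Q(t)$. The measure with weights $c(\ell_j)$ at $t_j$ represents $c$. If these weights alternate, $\pm Q$ certifies its optimality, and $s=k$ by Lemma 2.1.

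Conversely, let $s=k$. Then an optimal $p$ is nonconstant and has $k$ contact points. Counting zeros of $1-p^2$ shows that both endpoints are simple zeros and that there is no zero in the gap. Hence $\dot p$ vanishes in the gap and at $2d-1$ interior contact points, and nowhere else. So $p$ alternates at its contact points.

The first argument, with these points as nodes, gives $Q(\pi)\le|p(\pi)|$. Equality therefore holds in $|p(\pi)|\le\sum|\ell_j(\pi)|$, which forces $p=\pm Q$. $\square$

We write $t=\pi+r$ in the gap, where $|r|<\delta$. There
$$y=\frac{\cos(r/2)}{\cos(\delta/2)}=:\cosh\varphi(r),\qquad Q=\cosh(2d\varphi),\qquad \varphi(0)=\int_0^{\delta/2}\sec u\,du\ge\frac\delta2.\tag{4}$$

The *spectrum* of a function on $\mathbb R$ is the support of its Fourier transform. We need two facts about a real entire function $f\not\equiv0$ of exponential type $\sigma$ that is bounded on $\mathbb R$ (Boas 1954; Levin 1996).

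* *Bernstein–Szegő inequality:* $\dot f^2+\sigma^2f^2\le\sigma^2\|f\|_\infty^2$ on $\mathbb R$.
* *Cartwright–Levinson theorem:* $f$ has $(2\sigma/\pi+o(1))r$ zeros in $|z|\le r$, counted with multiplicity.

## 3 Optimal Designs on Chebyshev Points

We prove Theorem 1.2(ii). Assume $d\delta\ge a\log d$ with $a>2$, and $\tau\ge\tau_0>0$.

Up to a constant factor, $c(f)=\int f\,dW$, where $W$ is white noise on the circle. Write $t=\pi+r$ with $|r|<\pi$, and put
$$\lambda:=\tan(r/2),\qquad z_j:=\tan(t_j/2),\qquad Z:=\cot(\delta/2),\qquad g:=\omega/\cos(r/2).$$
The $z_j$ lie in $[-Z,Z]$ and include both endpoints. Define
$$g_j:=\frac{\cos(t_j/2)\,\omega(t)}{\sin((t-t_j)/2)}=\frac{g}{1+z_j\lambda}.$$
By Lemma 2.2, $s=k$ iff the variables $G_j:=\int g_j\,dW$ all have the same strict sign.

*The middle of the gap.* Let
$$\xi_n:=\int_{|r|\le\delta/2}g\lambda^n\,dW,\qquad\sigma_n^2:=\operatorname{Var}\xi_n,\qquad\varepsilon:=Z\sigma_1/\sigma_0.$$
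Since $g$ is even in $r$, the variables $\xi_0$ and $\xi_1$ are independent. In the gap,
$$g=\frac{\sinh\varphi\,\sinh(2d\varphi)}{\cos(r/2)},\qquad \dot\varphi=-\frac{\sin(r/2)}{2\sqrt{\sin^2(\delta/2)-\sin^2(r/2)}}.$$
The functions $\varphi/\delta$ and $\sinh\varphi/(\delta\cos(r/2))$ are smooth and positive in $(r/\delta,\delta)\in[-\frac12,\frac12]\times[0,\pi-\tau_0]$. The first has a unique, nondegenerate maximum at $r=0$, and $\ddot\varphi(0)=-1/(4\sin(\delta/2))$. Laplace's method with large parameter $d\delta$ is therefore uniform in $\delta$. It gives
$$\sigma_0\asymp\delta\Big(\frac\delta d\Big)^{1/4}e^{2d\varphi(0)},\qquad\frac{\sigma_1^2}{\sigma_0^2}\sim\frac{\sin(\delta/2)}{4d},\qquad\frac{\sigma_2}{\sigma_0}=O\Big(\frac\delta d\Big).$$
Consequently
$$\varepsilon\sim\frac{\cos(\delta/2)}{2\sqrt{d\sin(\delta/2)}}\asymp(d\delta)^{-1/2}.\tag{5}$$

On $|r|\le\delta/2$ we have $Z|\lambda|\le1/2$. This interval thus contributes $\sum_n(-z_j)^n\xi_n$ to $G_j$. The variable $\sum_{n\ge2}Z^n|\xi_n|$ has $L^4$ norm at most $CZ^2\sigma_2\le C\varepsilon^2\sigma_0$. It exceeds $\varepsilon^{3/2}\sigma_0$ with probability $O(\varepsilon^2)$.

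*The rest of the circle.* We have $y^2-1=\cos^2(r/2)\tan^2(\delta/2)(1-Z^2\lambda^2)$. Hence, for $\delta/2\le|r|\le\delta$,
$$|g_j|\le2\tan^2(\delta/2)\,U_{2d-1}(y)\le C\delta e^{2d\varphi(\delta/2)}.$$
The $L^2$ norm of $g_j$ on this set is at most $C\sigma_0(d\delta)^{1/4}e^{-d\delta/C}$.

On $I$ we have $|\omega|\le1$ and $|\dot\omega|\le Cd$, because $d\omega/dy=2dT_{2d}+yU_{2d-1}$. So $|g_j|\le C\min(d,|t-t_j|^{-1})$ when $|t-t_j|\le\pi$. When $|t-t_j|>\pi$, we have $|\sin((t-t_j)/2)|\ge\cos(t_j/2)$, so $|g_j|\le1$. Therefore
$$\|g_j\|_{L^2(I)}\le C\sqrt d\le C\sigma_0\,d^2e^{-d\delta}\le C\sigma_0e^{-(1-2/a)d\delta}.$$
This is where $a>2$ is needed.

It follows that, for some $\gamma>0$, the region $|r|>\delta/2$ contributes to each $G_j$ a centered Gaussian variable with standard deviation at most $\sigma_0e^{-\gamma d\delta}$. The probability that one of these $k$ variables exceeds $\varepsilon^{3/2}\sigma_0$ in modulus is at most $2k\exp(-\frac12\varepsilon^3e^{2\gamma d\delta})=o(\varepsilon)$.

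*The sign pattern.* Outside an event of probability $o(\varepsilon)$,
$$|G_j-(\xi_0-z_j\xi_1)|\le2\varepsilon^{3/2}\sigma_0\qquad\text{for all }j.$$
The event $\big||\xi_0|-Z|\xi_1|\big|\le2\varepsilon^{3/2}\sigma_0$ has probability $O(\varepsilon^{3/2})$. Hence
$$P(s<k)=P(|\xi_0|<Z|\xi_1|)+o(\varepsilon)=\frac2\pi\arctan\varepsilon+o(\varepsilon).$$
Together with (5), this proves Theorem 1.2(ii). $\square$

**Example 3.1** For Qi's values $d=3$ and $\tau=\pi/2$, the asymptotic formula gives about $0.15$. This is in line with his two singular designs among fifteen, although his vectors were not random and $d$ is small.

## 4 Volume Estimates for Optimal Designs

From now on assume $d\delta\le a\log d$, with $1<a<2$. Replace the angle by $\pi+2\pi t/k$, so that $t$ runs over $\mathbb R/k\mathbb Z$. The gap becomes $(-\Delta,\Delta)$, with $\Delta=O(\log k)$. Divide $x$ by $\sqrt k$, which does not change the designs.

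The components of $x$ are now orthonormal in $L^2(\mathbb R/k\mathbb Z)$, and $\|x^{(l)}(t)\|\le\pi^l$. The frequencies in $V$ are at most $\Omega:=2\pi d/k\in(1,\pi)$. The process $Y_d(t):=c'x(t)$ is stationary with unit variance, and the constraint in (1) reads
$$\int f\,d\mu=\int fY_d\,dt\qquad(f\in V).\tag{6}$$

Choose optimal $p$ and $\mu$ measurably, with $\mu$ having $s$ atoms. Fix $a-1<b<b_1<1$, and put $\eta:=k^{-b}$ and $R:=k^{b_1}$. A point is *near* if its distance from $0$ is less than $R$, and *far* otherwise. Fix an even Schwartz function $\chi$ with $0\le\chi\le1$, $\chi(0)=1$ and spectrum in $[-1,1]$.

The total mass of $\mu$ may be much larger than $k$. The first lemma shows that the excess stays near the gap. It is the step that needs $a<2$.

**Lemma 4.1** *For large $d$ we have $\|p\|_\infty\le k^a$ and $E\rho(c)=O(k^a\log k)$. Moreover,*
$$E|\mu|(\text{far points})\le E\int_IpY_d\,dt+o(k)\le k+o(k).$$

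**Proof.** By Lemma 2.2 and (4), $\|p\|_\infty\le e^{d\delta+O(d\delta^3)}\le k^a$. The bound on $\rho(c)=\int pY_d$ follows. If $(1-\eta)\Delta\le|t|\le\Delta$, then $\varphi^2\le y^2-1\le C\eta\delta^2$, so $|p(t)|\le1+C\eta\log^2k$.

The function $\chi(\eta t)\,p((1-\eta)t)$ has spectrum in $[-\Omega,\Omega]$. Its $k$-periodization $\hat p$ therefore belongs to $V$, and differs from it by $O(k^{-10})$ on $|t|\le k/2$. On that interval,
$$|\hat p(t)|\le\chi(\eta t)+C\eta\log^2k\quad\text{on }I,\qquad|\hat p-p|\le C\eta k^a\log k\quad\text{in the gap}.$$
The second bound uses Bernstein's inequality.

Apply (6) to $p-\hat p$. Since $\mu=p|\mu|$,
$$\int(1-\chi(\eta t))\,d|\mu|\le\int_IpY_d+C\eta\log^2k\,\rho(c)+\int_I|\hat pY_d|+\int_{-\Delta}^{\Delta}|(p-\hat p)Y_d|.$$
The last three terms have expectation $O(k^{a-b}\log^3k+k^b)=o(k)$. Finally, $\chi(\eta t)=o(1)$ uniformly over far points. $\square$

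When $\delta=0$, rotation invariance shows that mixed vectors with an atom at $0$ form a null set. We then discard them and treat $I$ as $(0,k)$, without endpoints.

Split the atoms of a measure into a set $F$ of endpoints of $I$ and two increasing lists of interior points,
$$u=(u_1,\dots,u_j),\qquad v=(v_1,\dots,v_m),\qquad 2j+m+|F|=k.$$
Let $w$ be the weights at $u$ and $F$, with $w_i$ at $u_i$. Let $\tilde w$ be the weights at $v$. Let $D(u,v)$ be the absolute determinant of the $k$ columns $x(u_i)$, $\dot x(u_i)$, $x(v_l)$ and $x(t)$, $t\in F$.

**Lemma 4.2** *Let $\mathcal E$ be a Borel set of mixed vectors. Let $1_{\mathcal E}$ indicate that the measure just described has nonzero weights and is the minimizer for some $c\in\mathcal E$. Then*
$$\operatorname{vol}(\mathcal E)\le\sum_{j,F}\iint\sum_v\int1_{\mathcal E}\,D(u,v)\prod_{i\le j}|w_i|\;d\tilde w\,dw\,du.\tag{7}$$
*For fixed $u$ and fixed signs of $w$, at most $(4k)^m/m!$ lists $v$ contribute. In particular, $s\ge k/2$ for almost every mixed $c$.*

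**Proof.** Fix $F$, the number $n$ of interior atoms, and the signs of all $s=n+|F|$ atoms, not all equal. Let $B$ be the set of increasing $n$-tuples of interior points such that some feasible $p$ takes the prescribed signs as its values at these points and on $F$.

In the coordinate $z=\cot(\pi t/k)$, the elements of $V$ are $P(z)/(1+z^2)^d$ with $\deg P\le2d$. So $B$ is semialgebraic in these coordinates, and is a finite union of smooth manifolds.

By Theorem 1.1 and Lemma 2.1, the map $(t,w)\mapsto\sum w_ix(t_i)$ is injective on the product of $B$ with the appropriate open orthant. Each manifold thus has dimension at most $j:=k-s$. Those of smaller dimension have null image.

On a manifold of dimension $j$, let $A$ be an $n\times j$ matrix whose columns form an orthonormal tangent basis. By multilinearity, the Jacobian is at most
$$\sum_{|J|=j}|\det A_J|\;D(t_J,t_{J^c})\prod_{i\in J}|w_i|.$$
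Here $|\det A_J|$ is the Jacobian of the projection $t\mapsto u=t_J$. The area formula gives (7). A nonzero term requires $j\le n$, and hence $s\ge k/2$.

It remains to count the lists $v$. The prescribed values at $u$ and $F$, together with $\dot p(u_i)=0$, confine $P$ to an affine space $\{P_\alpha:\alpha\in\mathbb R^m\}$. If the signs at $v$ are $\epsilon_l$, we obtain $2m$ equations
$$H_l:=P_\alpha(z_l)-\epsilon_l(1+z_l^2)^d=0,\qquad\partial H_l/\partial z_l=0.$$

Each solution coming from a nonconstant $p$ and admissible distinct points is isolated in $\mathbb C^{2m}$. Indeed, $\partial H/\partial\alpha$ is invertible there by the Vandermonde formula. Along a holomorphic arc of solutions we have $(\partial H/\partial\alpha)\,d\alpha=0$, so $\alpha$ is constant. Each $z_l$ is then a root of a fixed nonzero polynomial, so it is constant too.

The two equations with index $l$ have degree at most $1$ in $\alpha$ and at most $2d$ in $z_l$. The multihomogeneous Bézout theorem (Morgan and Sommese 1987) bounds the number of isolated solutions by the coefficient of $X^mX_1\cdots X_m$ in $\prod_l(X+2dX_l)^2$. This coefficient is $(4d)^m$. There are $2^m$ choices of signs, and each list appears in $m!$ orders. $\square$

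For $0<\zeta<1$, call an atom *$\zeta$-bad* if it is near, or its weight has modulus less than $\zeta$, or it lies within $\zeta$ of another far atom.

**Proposition 4.3** *Let $B_\zeta$ be the number of $\zeta$-bad atoms of $\mu$. Then*
$$\lim_{\zeta\to0}\ \limsup_{d\to\infty}\ E B_\zeta/k=0.$$

**Proof.** Fix $\varepsilon,M>0$. Let $\mathcal E$ be the set of mixed $c$ with $\rho(c)\le k^3$, far mass at most $Mk$, and $B_\zeta\ge3\varepsilon k$. One of the three kinds of bad atom occurs at least $\varepsilon k$ times.

We bound the integral over all weights in (7), for fixed $u$ and $v$. We have $D\le D_{\rm near}D_{\rm far}$, where the factors are the volumes spanned by the near and the far columns.

Suppose there are $n_0$ near columns. Hadamard's inequality gives $D_{\rm near}\le\pi^{n_0}$. Newton's interpolation formula gives $D_{\rm near}\le\prod_{l<n_0}(2\pi R)^l/l!$, since divided differences of $x$ of order $l$ have norm at most $\pi^l/l!$. Integration over the near weights contributes at most $(2k^6)^{n_0}$. For large $k$, the whole near factor is thus $e^{o(k)}$ if $n_0\le\sqrt{Rk}$, and at most $e^{-n_0^2}$ otherwise.

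Next, $D_{\rm far}\le\pi^k$. If $\varepsilon k$ far atoms have a far neighbor within $\zeta$, they contain at least $\varepsilon k/3$ disjoint close pairs. Subtracting one column from the other in each pair gives $D_{\rm far}\le\pi^k\zeta^{\varepsilon k/3}$.

Integration over the far weights contributes at most
$$e^{Mk}\Big(\int(1+|w|)e^{-|w|}\,dw\Big)^k=4^ke^{Mk}.$$
If $\varepsilon k$ of them have modulus less than $\zeta$, insert the factor $\prod(1+\zeta^{-1}1_{|w_i|<\zeta})\ge\zeta^{-\varepsilon k}$. The bound improves to $6^ke^{Mk}\zeta^{\varepsilon k}$.

For each $u$, at most $2^ke^{4k}$ lists $v$ contribute. The lists $u$ have volume at most $k^j/j!\le e^k$. The Gaussian density is less than one, so
$$P(\mathcal E)\le C^ke^{Mk}\big(\zeta^{\varepsilon k/3}+e^{-\varepsilon^2k^2}\big).$$
This tends to zero when $\zeta$ is small. Since $B_\zeta\le k$, Lemmas 2.1 and 4.1 give $\limsup EB_\zeta/k\le3\varepsilon+1/M$. $\square$

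## 5 The Design Problem on the Real Line

Let $Y$ be the centered stationary Gaussian process with covariance $\sin(\pi t)/(\pi t)$. It is mixing, because its covariance tends to zero. Let $\mathcal B$ be the compact convex set of real entire functions of type at most $\pi$ that are bounded by one on $\mathbb R$. Let $\mathcal S$ be the space of Schwartz functions with compact spectrum in $(-\pi,\pi)$.

A *stationary solution* is a jointly stationary triple $(Y,p,\nu)$ with $p\in\mathcal B$ and $\nu$ a nonnegative Radon measure carried by $\{|p|=1\}$, such that
$$\text{almost surely,}\quad\int\phi\,p\,d\nu=\int\phi Y\,dt\quad\text{for all }\phi\in\mathcal S,\tag{8}$$
$$E\nu[0,1]\le E\,p(0)Y(0).\tag{9}$$

Return to degree $d$. Extend $Y_d$, the optimal polynomial, and the far part of $|\mu|$ periodically to $\mathbb R$. Translate all three by an independent uniform point of $[0,k)$, and call the result $(Y_d,p_d,\nu_d)$. We use locally uniform convergence for functions and vague convergence for measures.

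**Proposition 5.1** *The triples $(Y_d,p_d,\nu_d)$ are tight, and every limit in law is a stationary solution.*

**Proof.** The triples are stationary, and $Y_d\to Y$ in law. Lemma 4.1 gives $E\nu_d[0,1]\le1+o(1)$.

With probability tending to one, the new origin is at distance at least $2R$ from the centers of the gaps. Then $p_d(t)\chi(\eta t)$ is bounded by one on $\mathbb R$, since $\|p_d\|_\infty\le k^a$ and $\chi$ decays rapidly. Its type is at most $\pi+\eta$. Tightness follows, and limits of $p_d$ lie in $\mathcal B$. The relation $(1-p_d^2)\nu_d=0$ passes to the limit.

For fixed $\phi\in\mathcal S$ and large $d$, the periodization of $\phi$ lies in $V$, so (6) applies. The near atoms contribute $o(1)$ in probability, by the rapid decay of $\phi$ and the bound on $E\rho(c)$. The tails of the other integrals are uniformly small in mean, by stationarity. Thus (8) holds for each $\phi$, and then for all $\phi$ by separability and continuity.

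Finally, (9) follows from Lemma 4.1, Fatou's lemma and the uniform integrability of $Y_d(0)$. $\square$

**Proposition 5.2** *In every stationary solution, equality holds in (9), and $p\nu$ is the same measurable function of $Y$. This measure is carried by a discrete set, and its atoms have intensity $\kappa<1$.*

**Proof.** Fix one solution $(Y,p,\nu)$ and put $q:=E[p\mid Y]$. Then $q\in\mathcal B$ is a translation-equivariant function of $Y$, so it is mixing. Let $(Y,\tilde p,\tilde\nu)$ be any solution, and put $\tilde\mu:=\tilde p\tilde\nu$.

*Step 1: $\tilde\mu$ is carried by $\mathcal Z:=\{t\in\mathbb R:|q(t)|=1\}$.* We first show that
$$E\int_0^1q\,d\tilde\mu=E\,q(0)Y(0).\tag{10}$$
Let $\psi$ be smooth and even, equal to one on $[-1,1]$ and supported in $[-2,2]$. Let $\beta_\varepsilon$ have Fourier transform $\psi((\cdot-\pi)/\varepsilon)+\psi((\cdot+\pi)/\varepsilon)$. Its $L^1$ norm is bounded independently of $\varepsilon$. Hence $q_\varepsilon:=q-q*\beta_\varepsilon$ is uniformly bounded, and its spectrum lies in $[-\pi+\varepsilon,\pi-\varepsilon]$.

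Apply (8) to $\phi q_\varepsilon$, where $\phi$ is Schwartz with integral one and spectrum in $(-\varepsilon,\varepsilon)$. Taking expectations gives (10) for $q_\varepsilon$.

By mixing, the spectral measure of $q$ has no atom at $\pm\pi$. Therefore $(q*\beta_\varepsilon)(t)\to0$ in mean square. By Bernstein's inequality the convergence is also locally uniform in probability. Dominated convergence proves (10).

Now
$$E\,p(0)Y(0)=E\,q(0)Y(0)=E\int_0^1q\tilde p\,d\tilde\nu\le E\tilde\nu[0,1]\le E\,\tilde p(0)Y(0).$$
Exchanging the two solutions shows that equality holds throughout. So $q=\tilde p$ almost everywhere for $\tilde\nu$, which proves the claim.

The common value is positive, since $\tilde\nu\ne0$ by (8). If $q$ were constant with positive probability, ergodicity would make it a deterministic constant, and the value would be zero. Thus $q$ is almost surely nonconstant, and $\mathcal Z$ is discrete.

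*Step 2: $\dot q$ has further zeros.* From the multiset of complex zeros of $\dot q$, remove one copy of each point of $\mathcal Z$. Call the remainder $\mathcal N$. This process is stationary and ergodic under real translations. So it is either almost surely empty, or it has positive intensity in some horizontal strip.

Suppose it is empty, and let $\sigma$ be the type of $q$. The Cartwright–Levinson theorem for $\dot q$ shows that $\mathcal Z$ has density $\sigma/\pi$. The function $1-q^2$ has type $2\sigma$ and double zeros on $\mathcal Z$. Its other zeros therefore have density zero, so by stationarity there are none.

Thus $(1-q^2)/\dot q^2$ is a zero-free entire function of order at most one, positive on $\mathbb R$. It equals $Ae^{\alpha t}$ with $A>0$ and $\alpha$ real. Stationarity forces $\alpha=0$, and ergodicity makes $A$ deterministic. Then $q$ is a sinusoid with a deterministic period, which contradicts mixing.

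Hence $\mathcal N$ has positive intensity in a strip. The zeros of $\dot q$ have total density at most one, so $\mathcal Z$ has intensity less than one.

*Step 3: the weights are determined.* Let $t_0\in\mathcal Z$ be a zero of $\dot q$ of order $n$. Choose distinct $z_1,z_2\in\mathcal N$ other than $t_0$, and put
$$\ell(t):=\frac{\dot q(t)}{(t-t_0)^n(t-z_1)(t-z_2)}.$$
This function is entire of type at most $\pi$, and is $O(|t|^{-3})$ on $\mathbb R$. It vanishes on $\mathcal Z\setminus\{t_0\}$ but not at $t_0$.

Apply (8) to the real and imaginary parts of $\ell((1-\varepsilon)t)\chi(\varepsilon t)$, and let $\varepsilon\to0$. Dominated convergence applies because $\tilde\nu$ and $|Y|\,dt$ have finite intensity. We obtain
$$\tilde\mu(\{t_0\})=\frac1{\ell(t_0)}\int\ell Y\,dt.$$
The right side depends only on $Y$. The atoms lie in $\mathcal Z$, so their intensity is less than one. $\square$

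**Theorem 5.3** *If $\limsup d\delta/\log d<2$, then $E|s/k-\kappa|\to0$.*

**Proof.** By the two propositions, $\nu_d$ converges in law to the same ergodic measure $\nu$ for every admissible sequence $\tau_d$. Use a Skorokhod representation to make the convergence almost sure.

Fix $L>0$. Let $N_d$ and $N$ count the atoms of $\nu_d$ and $\nu$ in $[0,L]$. Almost surely $\nu$ has no atom at $0$ or $L$, so $\liminf N_d\ge N$. As $N$ is integrable, $E(N-N_d)^+\to0$.

Let $N_d^\zeta$ count those atoms in $[0,L]$ that are not $\zeta$-bad. They have weight at least $\zeta$ and are $\zeta$-separated. Hence $N_d^\zeta\le L/\zeta+1$ and $\limsup N_d^\zeta\le N$, which gives $E(N_d^\zeta-N)^+\to0$. Also $E(N_d-N_d^\zeta)\le L\,EB_\zeta/k$. Proposition 4.3 now yields $E|N_d-N|\to0$.

The average of $N_d/L$ over the random translation is the number of far atoms divided by $k$. The near atoms number $o(k)$ in mean, again by Proposition 4.3. Jensen's inequality gives
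$$\limsup E|s/k-\kappa|\le E|N/L-\kappa|.$$
The right side tends to zero as $L\to\infty$, by the ergodic theorem. $\square$

## 6 The Dimension Bound Is Not Attained

Lemma 4.2 gives $\kappa\ge1/2$. This is the bound obtained by counting one position and one weight for each atom. The next result completes the proof of Theorem 1.2.

**Theorem 6.1** *We have $\kappa>1/2$.*

The idea is that a representation of $c$ by about $k/2$ atoms is nearly unique. An optimal measure never has close atoms of opposite sign. Creating such pairs in many ways produces more volume than a Gaussian ball can hold.

**Proof.** Suppose $\kappa=1/2$, and take $\delta=0$. Cut the circle into half-open *windows* of length $10$, with at most one shorter window. Let $\Gamma$ be the grid of $2k$ points with spacing $1/2$. For $f\in V$,
$$\sum_{\text{windows}}\sup f^2\le C\int f^2,\qquad\|f\|_\infty\le2\max_\Gamma|f|,\qquad\sum_\Gamma f^2=2\int f^2.\tag{11}$$
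These follow, respectively, from the Sobolev and Bernstein inequalities, the Bernstein–Szegő inequality, and discrete orthogonality.

*Step 1: a typical set.* The mass of $|\mu|$ in a uniformly placed unit interval converges in law to $\nu[0,1]$. Its mean is $E\rho(c)/k=E\,p_d(0)Y_d(0)$, which tends to $E\nu[0,1]$ by Propositions 5.1 and 5.2. These masses are therefore uniformly integrable. Consequently the largest total mass of any $o(k)$ atoms is $o(k)$ in probability.

Combine this with Theorem 5.3 and Proposition 4.3. We obtain constants $M,\zeta$ and sets $\mathcal E$ of mixed vectors, with $P(\mathcal E)\ge1/2$ for large $d$, on which the following hold uniformly:

* $\|c\|^2=k+o(k)$ and $\rho(c)\le Mk$;
* $0\le m:=2s-k=o(k)$, and any $m$ atoms have total mass $o(k)$;
* at least $0.4k$ atoms are not $\zeta$-bad.

A window holds at most $10/\zeta+1$ atoms that are not $\zeta$-bad, and there are at most $k/10+1$ windows. So, for some constant $\alpha>0$, at least $2\alpha k$ windows contain two or more atoms.

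By the Bernstein–Szegő inequality, $p$ needs distance at least one to pass from $-1$ to $1$. Thus atoms of opposite sign are at least one apart.

*Step 2: removing the list $v$.* Consider a contributing term of (7). As a function of each $v_l$, the determinant $D(u,v)$ is the modulus of an element of $V$. By (11), applied one variable at a time, there is a set $g$ of $m$ grid points, disjoint from $u$, with $D(u,v)\le2^mD(u,g)$.

The dual form of the second inequality in (11) gives
$$\sum_l\tilde w_lx(v_l)=\sum_{t\in\Gamma}a_tx(t),\qquad\sum|a_t|\le2\sum|\tilde w_l|=o(k).$$
Round each $a_t$ toward zero to an integer, and call the resulting vector $c_0$. There are $e^{o(k)}$ possibilities for $c_0$. By the last identity in (11), the rounding error has squared norm at most $2\sum|a_t|=o(k)$. Hence
$$\bar c:=c_0+\sum_iw_ix(u_i)\qquad\text{satisfies}\qquad\|\bar c\|^2\le k+o(k).\tag{12}$$

Call a window *eligible* if it contains at least two points of $u$ and no point of $g$, the sum of the $|w_i|$ in it is at most $M_1$, and $|\bar c'x(t)|\le M_1$ on it. The sets $v$ and $g$ affect only $o(k)$ windows. By Markov's inequality and (11), at least $\alpha k$ windows are eligible if the constant $M_1$ is large.

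For fixed $j,g,c_0$, let $\mathcal A$ be the set of pairs $(u,w)$ that satisfy (12), have at least $\alpha k$ eligible windows, and have atoms of opposite sign at least one apart. On pairs with $u$ disjoint from $g$ and all weights nonzero, define the measure
$$d\mathfrak m:=D(u,g)\prod|w_i|\,du\,dw.$$
Since $m=o(k)$, each of $(4k)^m/m!$, $2^m$, $\binom{2k}m$ and the volume of $\{\sum|\tilde w_l|\le k\}$ is at most $e^{o(k)}$. So (7) gives
$$\operatorname{vol}(\mathcal E)\le e^{o(k)}\max_{j,g,c_0}\mathfrak m(\mathcal A).\tag{13}$$

*Step 3: local modification.* Let $K:=\lfloor\beta k\rfloor$, with $\beta>0$ small. For $(u,w)\in\mathcal A$, choose any $K$ eligible windows. In each, contract the first two points of $u$ toward their midpoint by the factor $1/10$. Give their weights the signs $+$ and $-$, keeping the moduli. Let $\mathcal A^*$ be the set of all results.

Consider one contraction, of the pair $t_*\pm h$. Its own factor in the Vandermonde formula is multiplied by at least $10^{-4}$. Every other node $t$ lies outside the interval between the pair, and contributes a positive power of
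$$\tfrac12\big(\cos(2\pi h/k)-\cos(2\pi(t-t_*)/k)\big).$$
This increases when $h$ decreases. Lebesgue measure is multiplied by $1/10$. Performing the contractions in turn, we see that the modification multiplies $\mathfrak m$ locally by at least $10^{-5K}$.

In the result, call two consecutive atoms a *defect* if they have opposite signs and distance less than one. Each modified pair is a defect, and each defect involves a modified atom. Defects thus meet at most $3K$ windows, among which are the chosen ones. A result therefore has at most $2^{3K}4^K=32^K$ preimages. It follows that
$$\Big(\frac{\alpha k}{K}\Big)^K10^{-5K}\,\mathfrak m(\mathcal A)\le32^K\,\mathfrak m(\mathcal A^*).\tag{14}$$

*Step 4: comparison with a ball.* The modification adds a vector $c^*$ to $\bar c$. This vector is represented by a measure of mass at most $2M_1$ in each of $K$ eligible windows. Eligibility gives $|\bar c'c^*|\le2M_1^2K$. The first inequality in (11) gives $\|c^*\|^2\le CM_1^2K$ by duality.

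Now consider the map
$$(u,w,a)\mapsto c_0+\sum_iw_ix(u_i)+\sum_{t\in g}a_tx(t),\qquad(u,w)\in\mathcal A^*,\quad a\in(0,1)^m.$$
It is injective, because a difference of two of its values involves at most $2j+m=k$ distinct nodes. Its Jacobian is $D(u,g)\prod|w_i|$. By (11) and (12), its values have squared norm at most $k+CK+o(k)$, with $C$ independent of $\beta$.

A ball of radius $r$ in $\mathbb R^k$ has volume at most $(2\pi er^2/k)^{k/2}$. Hence
$$\mathfrak m(\mathcal A^*)\le(2\pi e)^{k/2}e^{CK+o(k)}.$$
For small $\beta$, (13) and (14) now give $\operatorname{vol}(\mathcal E)\le(2\pi e)^{k/2}e^{-K+o(k)}$. The Gaussian density on $\mathcal E$ is at most $(2\pi e)^{-k/2}e^{o(k)}$. Thus $P(\mathcal E)\le e^{-\beta k+o(k)}$, a contradiction. $\square$

## 7 Conclusion

For Gaussian $c$ and large degree, the trigonometric design problem has two regimes. With a gap of half-length below $(2-\varepsilon)(\log d)/d$, the solution of (2) uses a fixed fraction $\kappa$ of the $k$ points allowed by Elfving's theorem. This fraction is strictly above the one half required by dimension. With a half-length above $(2+\varepsilon)(\log d)/d$, and $\tau$ bounded away from zero, the solution uses all $k$ Chebyshev points with probability tending to one. Qi's experiments on the half circle belong to this second regime.

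We have not determined the numerical value of $\kappa$, nor the behavior when $d\delta/\log d\to2$.
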